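# Minimax Estimation and Honest Confidence Sets for Pseudo-True Model Averaging Weights in Sobolev Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

When every candidate model is wrong, state-adaptive model averaging targets a pseudo-true weight function: the risk minimizer among simplex-valued maps in a Sobolev ball. We determine how accurately this function can be learned. The data are independent and bounded, the number of models is fixed, and the weights are strongly identified. The ball lies in $W^{\nu,q}([0,1]^s)$, with integer $\nu$, $1<q<\infty$ and $q\nu>s$. For every continuous seminorm, the minimax error and the smallest worst-case diameter of an honest confidence set equal, up to logarithms, the modulus of continuity at $\max\{n^{-\nu/(2\nu+s)},n^{-\nu/(2s)}\}$. Constrained least squares and its near-minimizer set attain all these rates at once. Hence no nonzero linear feature of the weights, not even an average weight, is uniformly root-$n$ estimable. For a Hilbert ball ($q=2$) with negative weights allowed, the exact rate for every continuous linear functional is the modulus at $n^{-2\nu/(4\nu+s)}$, compared with the classical modulus at $n^{-1/2}$ under correct specification. Without identification, the near-minimizer set still covers the whole set-valued sparse target in finite samples.

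**Keywords:** Adaptive model averaging; Misspecification; Pseudo-true functions; Minimax rates; Modulus of continuity; Honest confidence sets.

## 1 Introduction

Estimation with a wrong model is usually justified by a pseudo-true value, the best approximation that the model can offer. In regular finite-dimensional problems this value is about as easy to estimate as a true one. Misspecification changes the asymptotic variance and leaves the root-$n$ rate intact (White, 1982). The rate also survives when the parameter lies on a boundary (Andrews, 1999).

State-adaptive model averaging applies this reasoning to functions. A fixed library of predictors is combined with weights that depend on observed states (Gao et al., 2026). Arvanitis and Stengos (2026) make the weight function itself the object of interest and call it the predictive geometry. Their target is the set of risk minimizers among sparse, simplex-valued maps in a Sobolev ball. They prove set consistency, report wide resampling bands for the weights, and leave formal inference on the weights and their predictions open. Behind that problem lies a more basic one: how accurately can a pseudo-true function be learned at all?

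For a true function the answer is classical. The minimax error for a linear functional is its modulus of continuity at $n^{-1/2}$ (Donoho and Liu, 1991). The same quantity governs honest confidence intervals (Armstrong and Kolesár, 2018). Smooth functionals are therefore root-$n$ estimable even though the whole function is not, which is why undersmoothing and debiasing are useful.

This paper shows that the modulus still gives the answer for pseudo-true functions, but that it must be evaluated at a larger noise level. We work with independent bounded data and strongly identified weights, and prove two main results.

First, for simplex-valued weights the noise level is, up to logarithms, the $L^2$ rate of least squares for the *entire function*. This holds for every continuous seminorm, so it covers average weights, values at a point, uniform bands and predictions. No debiasing method improves on the plug-in estimator by a power of $n$. When $2\nu<s$, least squares can be suboptimal for a true function (Birgé and Massart, 1993), yet it is minimax up to logarithms for the pseudo-true one.

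Second, for a Hilbert ball without sign restrictions, the noise level for linear functionals is exactly the nonparametric *testing* rate. A ridge estimator with a cross-fitted Lagrange multiplier attains it.

Both results come from the fact that a smoothness constraint acts as a budget. The pseudo-true function spends this budget wherever it lowers the risk most. Oscillations in the conditional mean that no test can detect may absorb the budget, and so erase a clearly visible feature elsewhere. Without sign restrictions, finding such oscillations is a signal detection problem. With nonnegative weights the problem becomes one-sided, and is then almost as hard as estimation.

Several earlier results are close to ours. Upper bounds for least squares under misspecification are well developed (Bartlett et al., 2005; Bellec, 2018). Rakhlin et al. (2017) show that misspecification can slow the minimax rate of *excess risk*, whereas we study the minimizer. Root-$n$ limit theory for misspecified sieve models holds at a fixed distribution under local regularity conditions (Ai and Chen, 2007), whereas our statements are uniform. Confidence sets based on criterion level sets follow Chernozhukov et al. (2007).

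The lower bounds use two known devices: random signs (Ingster and Suslina, 2003), and the moment matching that Lepski et al. (1999) and Juditsky and Nemirovski (2002) developed for nonsmooth functionals and positivity testing. The cross product in our estimator is the usual way to debias a quadratic functional (Bickel and Ritov, 1988). What is new, to our knowledge, is that the norm constraint transmits these difficulties to *every* feature of the target, and that the resulting bounds are sharp.

Section 2 defines the targets and Section 3 the procedures. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplement.

## 2 Pseudo-True Predictive Geometry

Let $Y$ be a response, $S\in[0,1]^d$ a state vector, and $f=(f_1(X),\dots,f_M(X))^\top$ the predictions of a fixed library. Write $\mathbb P$ for the law of $(Y,f,S)$ and $\mathbb P_n$ for the empirical law. A weight function $w$ has prediction and risks

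$$
f_w=w(S)^\top f,\qquad R(w)=\mathbb P(Y-f_w)^2,\qquad R_n(w)=\mathbb P_n(Y-f_w)^2 .
$$

Let $D^jv$ be the array of partial derivatives of order $j$, and put $\|v\|_{\nu,q}^q=\sum_{j=0}^\nu\|D^jv\|_q^q$. Here $q$th powers are summed over the entries of each array. For vector-valued $v$, let $\|v\|_{\nu,q}$ be the largest coordinate norm.

Let $\mathcal A_s$ be the collection of supports $A\subseteq\{1,\dots,d\}$ with $|A|=s$, and let $\Delta^M$ be the probability simplex in $\mathbb R^M$. Following Arvanitis and Stengos (2026), define

$$
\mathcal W_A=\{w:[0,1]^A\to\Delta^M:\ \|w\|_{\nu,q}\le C_W\},\qquad L(A)=\min_{w\in\mathcal W_A}R(w),
$$

$$
\mathcal E_s^\star=\Big\{(A,w):\ w\in\mathcal W_A,\ R(w)=\min_{B\in\mathcal A_s}L(B)\Big\}.
$$

No smoothness is imposed on the conditional mean of $Y$.

To separate the cost of misspecification from that of support selection, the optimality results take $d=s$. We then write $\mathcal S=[0,1]^s$, $\mathcal W$ for the class, and $w^\star$ for its risk minimizer. Differences of weight functions belong to

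$$
\mathcal H=\Big\{v\in W^{\nu,q}(\mathcal S)^M:\ \textstyle\sum_m v_m=0\Big\}.
$$

Error is measured by a continuous seminorm $\mathcal N$ on $\mathcal H$, with modulus of continuity

$$
\omega_{\mathcal N}(\epsilon)=\sup\{\mathcal N(v):\ v\in\mathcal H,\ \|v\|_{\nu,q}\le1,\ \|v\|_2\le\epsilon\}.
$$

For a continuous linear functional $T$ we write $\omega_T$ for the modulus of $|T|$. The modulus is nondecreasing, and $\omega_{\mathcal N}(t\epsilon)\le t\,\omega_{\mathcal N}(\epsilon)$ for $t\ge1$.

When $q=2$ we also consider weights that may be negative. Give $\mathcal H$ the Hilbert norm $\|v\|_{\mathcal H}^2=\sum_m\|v_m\|_{\nu,2}^2$, let $\bar w=(1/M,\dots,1/M)^\top$, and set

$$
\mathcal W^\pm=\{\bar w+v:\ \|v\|_{\mathcal H}\le\varrho\},\qquad \varrho^2=C_W^2-1/M .
$$

These are the weights that sum to one and satisfy $\sum_m\|w_m\|_{\nu,2}^2\le C_W^2$. The risk minimizer in this class is $w^\pm$.

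## 3 Estimators and Confidence Sets

The two noise levels are

$$
\delta_n^2=\begin{cases}n^{-2\nu/(2\nu+s)},&2\nu>s,\\ n^{-1/2}\log n,&2\nu=s,\\ n^{-\nu/s},&2\nu<s,\end{cases}
\qquad\qquad \varepsilon_n^2=n^{-4\nu/(4\nu+s)} .
$$

For simplex weights, let $\widehat w$ minimize $R_n$ over $\mathcal W$. In the sparse problem put $\widehat L(A)=\min_{\mathcal W_A}R_n$. For a level $\alpha\in(0,1)$ define

$$
x=\log(4|\mathcal A_s|/\alpha),\qquad \tau_n=K_0(\delta_n^2+x/n),\qquad \sigma_n=\tau_n+3\sqrt{x/n}.
$$

The confidence set is

$$
\widehat{\mathcal E}_n=\Big\{(A,w):\ w\in\mathcal W_A,\ \ R_n(w)\le\widehat L(A)+2\tau_n,\ \ \widehat L(A)\le\min_B\widehat L(B)+2\sigma_n\Big\}.
$$

It is a near-minimizer set with separate tolerances within and between supports.

For signed weights, the target solves a ridge problem whose penalty is the unknown multiplier of the norm constraint. Constrained least squares chooses this multiplier by equating the norm of the fit to $\varrho$, although estimation noise inflates that norm. We use a cross product instead.

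Split the sample into three parts of size $\lfloor n/3\rfloor$. On part $j$, let $\widehat v^{(j)}_\lambda\in\mathcal H$ minimize the empirical risk of $\bar w+v$ plus $\lambda\|v\|_{\mathcal H}^2$. Define

$$
\widehat\lambda\in\arg\min_{\varepsilon_n^2\le\lambda\le2}\int_{\varepsilon_n^2}^{\lambda}\Big(\varrho^2-\big\langle\widehat v^{(1)}_t,\widehat v^{(2)}_t\big\rangle_{\mathcal H}\Big)dt,
\qquad \widetilde w=\bar w+\widehat v^{(3)}_{\widehat\lambda}. \tag{1}
$$

The estimator $\widetilde w$ need not belong to $\mathcal W^\pm$.

## 4 Statistical Theory

### 4.1 Setup and Regularity Conditions

**Assumption 4.1 (Sampling and smoothness).** *The observations are independent with law $\mathbb P$, and $|Y|\le1$, $\max_m|f_m|\le1$. The integers $M\ge2$, $s\ge1$, $\nu\ge1$ and the numbers $1<q<\infty$, $C_W>1$ are fixed, with $q\nu>s$.*

**Assumption 4.2 (Strong identification).** *We have $d=s$. For a fixed $\kappa\in(0,(4M)^{-2}]$, the state has a density with values in $[\kappa,1/\kappa]$, and $\mathbb P[(a^\top f)^2\mid S]\ge\kappa|a|^2$ whenever $\sum_ma_m=0$.*

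Let $\mathcal P$ be the class of laws satisfying both assumptions. For $\mathbb P\in\mathcal P$ and $v\in\mathcal H$,

$$
\kappa^2\|v\|_2^2\le\mathbb Pf_v^2\le M\kappa^{-1}\|v\|_2^2 , \tag{2}
$$

so $w^\star$ and $w^\pm$ are unique. A confidence set is *honest* if it contains its target with probability at least $1-\alpha$ under every $\mathbb P\in\mathcal P$. A law is *correctly specified* if $\mathbb P[Y\mid f,S]=f_w$ for some $w$ in the class under study.

The constants $c,C,K,n_0$ below depend only on $(M,s,\nu,q,C_W,\kappa)$. They do not depend on the seminorm or functional, which may therefore vary with $n$.

### 4.2 Coverage of the Set-Valued Target

The first result needs no identification or risk separation. It follows from standard localization, and Section 4.3 shows that it cannot be improved beyond logarithms when the support is known.

**Theorem 4.3 (Finite-sample coverage).** *Under Assumption 4.1, there is $K_0=K_0(M,s,\nu,q,C_W)$ such that, for all $n\ge3$ and $d\ge s$, the following holds with probability at least $1-\alpha$. The set $\widehat{\mathcal E}_n$ contains $\mathcal E_s^\star$, and every $(A,w)\in\widehat{\mathcal E}_n$ satisfies*

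$$
\mathbb P(f_w-f_{w_A})^2\le R(w)-L(A)\le6\tau_n,\qquad L(A)-\min_BL(B)\le4\sigma_n ,
$$

*where $w_A$ is any risk minimizer in $\mathcal W_A$.*

### 4.3 Simplex Weights

**Theorem 4.4 (Minimax rates in every seminorm).** *Under Assumptions 4.1 and 4.2, for every $n\ge n_0$ and every continuous seminorm $\mathcal N$,*

$$
(\log n)^{-K}\,\omega_{\mathcal N}(\delta_n)\le\inf_{\check w}\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathcal N(\check w-w^\star)\le\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathcal N(\widehat w-w^\star)\le C\,\omega_{\mathcal N}(\delta_n).
$$

*The infimum is over all estimators. Moreover, for $\alpha\le1/4$:*

*(i) With probability at least $1-\alpha$, the set $\widehat{\mathcal E}_n$ contains $w^\star$ and has $\mathcal N$-diameter at most $C\sqrt{\log(4/\alpha)}\,\omega_{\mathcal N}(\delta_n)$, simultaneously for all $\mathcal N$.*

*(ii) Every honest confidence set has $\mathcal N$-diameter at least $(\log n)^{-K}\omega_{\mathcal N}(\delta_n)$ with probability at least $1/5$ under some $\mathbb P\in\mathcal P$.*

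*The lower bounds hold even when $S$ is uniform and $f$ is independent of $S$ with a known law.*

The same construction shows when state dependence can be detected. Let $\mathrm{Gain}(\mathbb P)$ be the risk of the best constant weights minus $R(w^\star)$.

**Corollary 4.5 (Detection and predictive gains).** *Under Assumptions 4.1 and 4.2, $\widehat w$ has smaller expected risk than the best constant weights whenever $\mathrm{Gain}(\mathbb P)>C\delta_n^2$. Conversely, consider any tests of size at most $\alpha$ on $\{\mathbb P\in\mathcal P:\mathrm{Gain}(\mathbb P)=0\}$. Their worst-case power on $\{\mathbb P\in\mathcal P:\mathrm{Gain}(\mathbb P)\ge(\log n)^{-K}\delta_n^2\}$ is at most $\alpha+o(1)$.*

In the worst case, then, state dependence becomes detectable only when it is almost large enough to improve forecasts. This is the counterpart for model averaging of the positivity testing bound of Juditsky and Nemirovski (2002).

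### 4.4 Signed Weights

**Theorem 4.6 (Exact rates for a Hilbert ball).** *Let $q=2$, so that $2\nu>s$, and let Assumptions 4.1 and 4.2 hold. For every $n\ge n_0$ and every continuous linear functional $T$,*

$$
c\,\omega_T(\varepsilon_n)\le\inf_{\check w}\sup_{\mathbb P\in\mathcal P}\mathbb E|T(\check w-w^\pm)|\le\sup_{\mathbb P\in\mathcal P}\mathbb E|T(\widetilde w-w^\pm)|\le C\,\omega_T(\varepsilon_n).
$$

*The same inequalities hold for the supremum norm in place of $|T|$. For $\alpha\le1/4$, every honest interval for $T(w^\pm-\bar w)$ has length at least $c\,\omega_T(\varepsilon_n)$ with probability at least $1/5$ under some correctly specified law.*

By Markov's inequality, the interval centered at $T(\widetilde w-\bar w)$ with half-length $C\omega_T(\varepsilon_n)/\alpha$ is honest. Uniform bands are obtained in the same way. Unlike Theorem 4.4, the lower bound here may use an oscillating state density, which can be known to the statistician.

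For comparison we record the classical benchmark in the present model.

**Proposition 4.7 (Correct specification).** *Let $q=2$ and restrict $\mathcal P$ to correctly specified laws, for either class of weights. For $n\ge n_0$, the minimax absolute error for $T$ lies between $c\,\omega_T(n^{-1/2})$ and $C\,\omega_T(n^{-1/2})$.*

### 4.5 Implications

For the $L^2$ norm and for an average weight $\int w_m$, the modulus is of order $\epsilon$. For a weight at a point and for the supremum norm it is of order $\epsilon^\theta$, where

$$
\theta=\frac{\nu-s/q}{\nu-s/q+s/2}.
$$

The upper bound is the Gagliardo–Nirenberg inequality, and a rescaled bump attains it. For $q=2$ the rates are as follows.

| | Correctly specified | Misspecified, signed | Misspecified, simplex (up to logarithms) |
|---|---|---|---|
| Average weight | $n^{-1/2}$ | $n^{-2\nu/(4\nu+s)}$ | $n^{-2\nu/(4\nu+2s)}$ |
| Weight at a point | $n^{-(2\nu-s)/(4\nu)}$ | $n^{-(2\nu-s)/(4\nu+s)}$ | $n^{-(2\nu-s)/(4\nu+2s)}$ |

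Every fixed nonzero functional has $\omega_T(\epsilon)\ge c_T\epsilon$ for $\epsilon\le1$. Hence none is uniformly root-$n$ estimable for either target.

When $2\nu<s$, the predictions themselves become harder to estimate. By (2) and Theorem 4.4, the $L^2(\mathbb P)$ rate for $f_{w^\star}$ is $n^{-\nu/(2s)}$ up to logarithms. Under correct specification the faster rate $n^{-\nu/(2\nu+s)}$ is attainable (Rakhlin et al., 2017, Theorem 2).

Arvanitis and Stengos (2026) examine support switching, weak curvature and optimization error as sources of wide bands. Theorem 4.4 identifies a further source, which remains when all three are absent. It is a worst-case result and does not establish what drives the bands in their data.

**Remark 4.8 (Two models).** For $M=2$, the proofs also work with the constant library $f=(1/8,-1/8)^\top$. The theorems therefore cover the projection of an ordinary regression function onto a Sobolev ball. For $M=q=2$, Theorem 4.4 also holds for the nonnegative members of $\mathcal W^\pm$, as noted at the end of Section S.3. The gap between the last two columns of the table is thus due to nonnegativity.

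## 5 Conclusion

A pseudo-true weight function in a Sobolev ball is harder to learn than a true one. With simplex weights, the noise level for every feature is that of estimating the whole function, and a single near-minimizer set is optimal for all features up to logarithms. With signed weights in a Hilbert ball, the noise level for linear features is that of testing.

Several questions remain open. The power of the logarithm in Theorem 4.4 is not determined, and the constant $K_0$ is not calibrated for practical use. The upper bounds assume independent observations. The lower bounds use a global smoothness budget and do not cover $q=\infty$.

# Supplement: Proofs

## S.1 Conventions and Testing Reductions

The constants $c,C$ may change from line to line and never depend on $\mathcal N$ or $T$. Except in the proof of Theorem 4.3, $n$ is large. We use the Gagliardo–Nirenberg inequalities on the cube (Nirenberg, 1959):

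$$
\|v\|_\infty\le C\|v\|_2^{\theta}\|v\|_{\nu,q}^{1-\theta},\qquad \|D^jv\|_q\le C\|v\|_q^{1-j/\nu}\|v\|_{\nu,q}^{j/\nu}\quad(0\le j\le\nu). \tag{S1}
$$

**Lemma S.1.** *Let $\Pi_0,\Pi_1$ be priors on $\mathcal P$ whose mixtures of sample laws are within total variation $1/10$. Suppose that the target equals a fixed $w_0$ under $\Pi_0$, and lies at $\mathcal N$-distance at least $\Delta$ from $w_0$ with $\Pi_1$-probability at least $9/10$. Then the minimax risk is at least $\Delta/5$. For $\alpha\le1/4$, every honest set has diameter at least $\Delta$ with probability at least $1/5$ under some law in the support of $\Pi_0$.*

*Proof.* The test that rejects when $\mathcal N(\check w-w_0)\ge\Delta/2$ has error probabilities summing to at least $0.9$. The two mixture probabilities of an estimation error of at least $\Delta/2$ therefore sum to at least $0.8$, which gives the first claim.

Under the second mixture, an honest set contains both $w_0$ and a target at distance at least $\Delta$ with probability at least $1-2\alpha-0.2$. Passing to the first mixture loses at most $0.1$. ∎

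All lower bounds use the following laws. Take a density $p$ with values in $[1/2,3/2]$ and a function $\beta:\mathcal S\to\mathbb R^M$ with $\sum_m|\beta_m|\le2M$. Let $S$ have density $p$, let $f$ be independent of $S$ and uniform on $\{\pm1/(4M)\}^M$, and let $Y\in\{\pm1\}$ have conditional mean $\beta(S)^\top f\in[-1/2,1/2]$. This law belongs to $\mathcal P$, and

$$
R(w)=\text{const}+(4M)^{-2}\int p\,|w-\beta|^2 . \tag{S2}
$$

Two such laws with the same $p$ have Kullback–Leibler divergence at most $C\|\beta-\beta'\|_2^2$. Take $p=1$, $\beta=\bar w$ and $\beta'=\bar w+cv$, where $v$ nearly attains $\omega_{\mathcal N}(n^{-1/2})$. For small $c$ both laws are correctly specified for either class, and Lemma S.1 applies with

$$
\Delta=c\,\omega_{\mathcal N}(n^{-1/2}). \tag{S3}
$$

## S.2 Proof of Theorem 4.3 and the Upper Bounds in Theorem 4.4

Each $\mathcal W_A$ is convex and compact in the uniform norm. Fix a minimizer $w_A$ and put $\ell_w=(Y-f_w)^2-(Y-f_{w_A})^2$. Convexity gives $\mathbb P(f_w-f_{w_A})^2\le\mathbb P\ell_w$. Thus $|\ell_w|\le4$ and $\mathbb P\ell_w^2\le16\,\mathbb P\ell_w$.

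The uniform entropy of this class at scale $u$ is at most $Cu^{-s/\nu}$ (Birman and Solomjak, 1967). Consider the Rademacher complexity of $\{\ell_w:\mathbb P\ell_w^2\le r\}$.

- If $2\nu>s$, it is at most $Cn^{-1/2}r^{1/2-s/(4\nu)}$ for $r\ge\delta_n^2$ (van der Vaart and Wellner, 1996, Lemma 3.4.2).
- If $2\nu\le s$, Dudley's integral truncated at $n^{-\nu/s}$ bounds it by $C\delta_n^2$.

Both bounds are sub-root functions of $r$ with fixed point $r^*$ of order $\delta_n^2$. For a bounded class with the above variance condition, Theorem 3.3 of Bartlett et al. (2005) states that, with probability at least $1-2e^{-x}$, all members satisfy $\mathbb P\ell\le2\mathbb P_n\ell+C(r^*+x/n)$ and $\mathbb P_n\ell\le2\mathbb P\ell+C(r^*+x/n)$.

Add Hoeffding's inequality and a union bound over $A$. For a suitable $K_0$, with probability at least $1-\alpha$, for all $A$ and $w\in\mathcal W_A$,

$$
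\tfrac12\mathbb P\ell_w-\tau_n\le\mathbb P_n\ell_w\le2\mathbb P\ell_w+\tau_n,\qquad |R_n(w_A)-L(A)|\le3\sqrt{x/n}.
$$

On this event $R_n(w_A)-\tau_n\le\widehat L(A)\le R_n(w_A)$, so $|\widehat L(A)-L(A)|\le\sigma_n$. Every optimal support is therefore retained, and every retained support is within $4\sigma_n$ of optimal.

If $\mathbb P\ell_w=0$, then $R_n(w)\le\widehat L(A)+2\tau_n$. Conversely, that inequality implies $\mathbb P_n\ell_w\le2\tau_n$ and hence $\mathbb P\ell_w\le6\tau_n$. This proves Theorem 4.3.

Under Assumption 4.2, (2) shows that every retained $w$ has $\|w-w^\star\|_2\le C\sqrt x\,\delta_n$. Also $\|w-w^\star\|_{\nu,q}\le2C_W$. Hence $\mathcal N(w-w^\star)\le C\sqrt x\,\omega_{\mathcal N}(\delta_n)$ for every $\mathcal N$, which is Theorem 4.4(i).

The estimator $\widehat w$ is retained at every level $\alpha$. Integrating the tail bounds gives $\mathbb E\mathcal N(\widehat w-w^\star)\le C\omega_{\mathcal N}(\delta_n)$ and $\mathbb ER(\widehat w)-R(w^\star)\le C\delta_n^2$. The latter is the first claim of Corollary 4.5. ∎

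## S.3 Proof of the Lower Bounds in Theorem 4.4

We construct a nonnegative function $g$ on which the seminorm is large. Under one prior, $g$ is the pseudo-true weight of the first model. Under the other, undetectable oscillations in a small cube $Q$ absorb the smoothness budget and erase $g$.

**Step 1: Scales.** Put $k=\lceil\log n\rceil$, $\eta=k^{-6q}$ and $q'=q/(q-1)$. Fix a nonnegative $\psi\in C_c^\infty((0,1)^s)$ with $\|D^\nu\psi\|_q=1$. Let $F=\operatorname{sign}(D^\nu\psi)|D^\nu\psi|^{q-1}$ entrywise, so that $\|F\|_{q'}=1$.

Convolve $F$ with a symmetric probability mollifier of width $\eta^2$, and apply the formal adjoint of $D^\nu$. The result $\varphi$ is compactly supported in the open unit cube. Integration by parts and Hölder's inequality give

$$
\int\varphi v\le\|D^\nu v\|_q\ \text{ for all }v,\qquad \int\varphi\psi\ge1-C\eta^2,\qquad \|\varphi\|_\infty\le\Phi:=C\eta^{-2\nu}. \tag{S4}
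$$

For the middle inequality, move the mollifier onto the smooth array $D^\nu\psi$.

Let $h_0=n^{-1/(2\nu+s)}$ if $2\nu\ge s$, and $h_0=n^{-1/s}$ otherwise. Put $a_0=(nh_0^s)^{-1/2}$. Then $h_0^\nu\le a_0\le1$ and $\delta_n^2/k\le a_0h_0^\nu\le\delta_n^2$.

Let $\vartheta=1-\max(1/2,1/q)>0$. Let $J$ be a fixed integer power of $k$ with $J^{-s\vartheta}\le k^{-3}$, and put $V_0=(3J)^{-s}$ and $a=a_0/(\Phi k^3)$. Let $h$ be the largest number such that $1/(3Jh)$ is an integer and $h^\nu\le\eta^2aV_0h_0^\nu/a_0$. Finally set

$$
\Lambda_0=ah^\nu V_0^{1/q'},\qquad \delta^2=\eta\Lambda_0 .
$$

These choices give $h\le h_0$, $h^\nu\le\eta^2aV_0$ and $k^{-C}\delta_n\le\delta\le\delta_n$. They do not depend on $\mathcal N$.

**Step 2: Reduction to one weight.** For scalar $v$ write $\|v\|_{(\delta)}=\max(\|v\|_{\nu,q},\|v\|_2/\delta)$. Every element of $\mathcal H$ has the form $\sum_{m<M}v_m(e_m-e_M)$, where $e_m$ are the coordinate vectors. After relabeling the models, the Hahn–Banach theorem gives a linear functional $T$ on scalar functions such that

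$$
|T(v)|\le\mathcal N\big(v(e_1-e_M)\big),\qquad \omega:=\sup_{\|v\|_{(\delta)}\le1}T(v)\ge c\,\omega_{\mathcal N}(\delta).
$$

Since $\omega_{\mathcal N}(\delta)\ge k^{-C}\omega_{\mathcal N}(\delta_n)$, it suffices to apply Lemma S.1 with $\Delta=ck^{-2}\omega$.

For $b:\mathcal S\to[-1,1]$, use (S2) with $p=1$ and $\beta=(b,-2,\dots,-2,1-b)$. Among simplex vectors with last coordinate $1-v$, the closest to $\beta$ is $(v,0,\dots,0,1-v)$, because $v-b\le2$. Let $v_b$ maximize

$$
G(v)=2\int bv-\|v\|_2^2\quad\text{over}\quad\mathcal V=\{v:\ 0\le v\le1,\ \|1-v\|_{\nu,q}\le C_W\}.
$$

If $v_b\le1/2$, then $\|v_b\|_{\nu,q}\le\|1-v_b\|_{\nu,q}$. In that case $(v_b,0,\dots,0,1-v_b)$ belongs to $\mathcal W$ and equals $w^\star$.

**Step 3: A cube on which $T$ is small.** Divide $\mathcal S$ into $J^s$ equal cubes. Let $\omega_i$ be the supremum of $T(v)$ over $v$ compactly supported in the $i$th open cube with $\|v\|_{(\delta)}\le1$. A sum of one such function from each cube has norm at most $J^{s(1-\vartheta)}$. Hence some cube $Q'$ has $\omega_i\le J^{-s\vartheta}\omega\le k^{-3}\omega$.

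Let $Q$ be the concentric cube with one third of the side length of $Q'$, so that $|Q|=V_0$. Choose a smooth cutoff $0\le\chi\le1$, compactly supported in the interior of $Q'$ and equal to one on the concentric cube with two thirds of the side length. Its derivatives up to order $\nu$ can be bounded by a power of $k$.

Suppose $\|v\|_{(\delta)}\le C$. By (S1), all derivatives of $v$ of order below $\nu$ have $L^q$ norm at most $n^{-c}$. The Leibniz rule then gives $\|\chi v\|_{(\delta)}\le C$, and

$$
|T(\chi v)|\le Ck^{-3}\omega,\qquad \|(1-\chi)v\|_{\nu,q}\le\|D^\nu v\|_{L^q(\mathcal S\setminus Q)}+n^{-c}. \tag{S5}
$$

**Step 4: A nonnegative function on which $T$ is large.** We show that either (S3) already gives the required separation, or there are a function $g$ and a number $B\le n^{-c}$ such that

$$
0\le g\le B,\qquad g=0\text{ on }Q,\qquad \|g\|_{\nu,q}\le C_W-1,\qquad |T(g)|\ge ck^{-2}\omega, \tag{S6}
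$$

and, for every nonnegative $v\in W^{\nu,q}(\mathcal S)$,

$$
\int gv\le B\int_{\{g=0\}\setminus Q}v+C\delta^2\|D^\nu v\|_{L^q(\mathcal S\setminus Q)} . \tag{S7}
$$

Choose $v^\circ$ with $\|v^\circ\|_{(\delta)}\le1$ and $T(v^\circ)\ge\omega/2$. Extend it to $\mathbb R^s$ by Stein's operator, which is bounded on both $L^2$ and $W^{\nu,q}$ (Stein, 1970). Expand the extension in compactly supported orthogonal $C^\nu$ wavelets with $\nu$ vanishing moments, normalized in the supremum norm. Include the scaling functions at level zero, and keep only the terms whose supports meet $\mathcal S$. The coefficients at level $j$ satisfy (Meyer, 1992)

$$
2^{-js}\sum_i|c_{ji}|^2\le C\delta^2,\qquad 2^{-js}\sum_i|c_{ji}|^q\le C2^{-j\nu q}.
$$

In particular, $|c_{ji}|\le C\min(\delta2^{js/2},2^{-j(\nu-s/q)})\le C\delta^\theta$.

Discard the levels above $Ck$ and the coefficients below $n^{-2}$ in absolute value. Group the others by level $j$ and by dyadic size, $H/2<|c_{ji}|\le H$. There are at most $Ck^2$ groups. Let $u$ be the sum of the terms in a nonempty group, and let $V$ be $2^{-js}$ times their number. Then

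$$
V\le C,\qquad H^2V\le C\delta^2,\qquad HV^{1/q}\le C2^{-j\nu},\qquad |D^lu|\le CH2^{jl}\ \ (l\le\nu).
$$

The $2^{-j}$-neighborhood of the support of $u$ has volume at most $CV$, so $\|u\|_{\nu,q}\le C$.

The discarded part has supremum norm at most $C/n$ and Sobolev norm at most $Ck^2$. If $|T|$ is at least $\omega/4$ on it, then $\omega_{\mathcal N}(n^{-1/2})\ge ck^{-2}\omega$, and (S3) completes the proof. Otherwise some group has $|T(u)|\ge ck^{-2}\omega$.

For that group put $r=c(HV^{1/q})^{1/\nu}$, with $c$ so small that $r\le2^{-j}/(10\sqrt s)$. Note that $r\le n^{-c}$. Take a smooth nonnegative partition of unity $(\zeta_i)_{i\in\mathbb Z^s}$, with $\zeta_i$ supported in $r(i+[-1,1]^s)$ and $|D^l\zeta_i|\le Cr^{-l}$. Summing over the indices whose supports meet that of $u$,

$$
u=\sum_i\zeta_i\,(u+\|u\|_\infty)-\sum_i\zeta_i\,\|u\|_\infty .
$$

Split both sums by the residue of $i$ modulo $3$. This gives $2\cdot3^s$ nonnegative functions. Each is bounded by $CH$, has Sobolev norm at most $CHr^{-\nu}V^{1/q}\le C$, and has $L^2$ norm at most $C\delta$. Each also vanishes on at least a third of every axis-parallel cube of side $3r$.

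One of these functions, say $g_0$, has $|T(g_0)|\ge ck^{-2}\omega$. Set $g=c(1-\chi)g_0$ and $B=CH$. Then (S5) gives (S6).

To prove (S7), let $I\subseteq\mathcal S$ be a cube of side $3r$. The Poincaré inequality gives a polynomial $P$ of degree below $\nu$ with $\int_I|v-P|\le Cr^\nu\int_I|D^\nu v|$. The Remez inequality gives $\int_I|P|\le C\int_Z|P|$ for every $Z\subseteq I$ with $|Z|\ge|I|/3$. Therefore

$$
\int_Iv\le C\int_{I\cap\{g=0\}}v+Cr^\nu\int_I|D^\nu v| .
$$

Cover the support of $g$ by such cubes with bounded overlap. They miss $Q$, because $r\le n^{-c}$, and their total volume is at most $CV$. Sum the last display over them and multiply by $CH$. Hölder's inequality yields (S7), since $Hr^\nu V^{1/q'}\le CH^2V\le C\delta^2$.

**Step 5: Two indistinguishable priors.** Let $y_0,\dots,y_k$ be the extremal points in $[-1,0]$ of the Chebyshev polynomial $\mathsf T_k(1+2t)$. Lagrange interpolation gives numbers $c_j$ with $P(k^{-2})=\sum_jc_jP(y_j)$ for all polynomials of degree at most $k$. They sum to one and alternate in sign, so

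$$
\sum_j|c_j|=\mathsf T_k(1+2k^{-2})\le\cosh2<4 .
$$

Let $\pi_0$ put masses proportional to $c_j^+$ at $y_j$. Let $\pi_1$ put masses proportional to $c_j^-$ at $y_j$ and to $1$ at $k^{-2}$. These two probability measures have the same first $k$ moments, and $\pi_1\{k^{-2}\}\ge2/5$.

Tile $Q$ with cells of side $h$. Let $\varphi_i,\psi_i$ be the copies of $\varphi,\psi$ on cell $i$, with unchanged heights. Define

$$
b=g-B\,\mathbf 1\{g=0\}\ \text{ outside }Q,\qquad b=a\{\varphi_i+\Phi(k^2t_i-1)\}\ \text{ on cell }i .
$$

Then $\|b\|_\infty\to0$. Under $\Pi_j$, the $t_i$ are independent with law $\pi_j$. Call a cell *active* if $t_i=k^{-2}$. On active cells $b=a\varphi_i$, and on the other cells $b\le0$.

Condition on all states and library values. Under either mixture, outcomes in different cells are independent, and those outside $Q$ have the same law. Consider a cell with $n_i$ observations. The likelihood ratio of $t_i=t$ against $t_i=0$ is $\prod_l(1+t\xi_l)$. Under $t_i=0$ the $\xi_l$ are independent and centered, with variance at most $(a\Phi k^2)^2\le a_0^2$.

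Expand this product. Its terms are orthogonal, and those of degree at most $k$ in $t$ cancel between the two mixtures. The squared total variation distance in the cell is thus at most $\sum_{l>k}\binom{n_i}{l}a_0^{2l}$. This has expectation at most

$$
\sum_{l>k}\frac{(nh^sa_0^2)^l}{l!}\le\frac1{k!}.
$$

There are at most $n^2$ cells, so the two mixtures are within total variation $n^2/\sqrt{k!}\to0$.

**Step 6: The targets under the two priors.** Under $\Pi_0$ the positive part of $b$ is $g$, which belongs to $\mathcal V$. Hence $v_b=g$.

Under $\Pi_1$, with probability tending to one, the active cells have total volume $\mu\in[V_0/4,V_0]$. Work on this event and put $\Lambda=ah^\nu\mu^{1/q'}\in[\Lambda_0/4,\Lambda_0]$. Rescale (S4) to each active cell, apply Hölder's inequality across cells, and add (S7). For all $v\in\mathcal V$,

$$
G(v)\le2\Lambda\|D^\nu v\|_{L^q(Q)}+C\delta^2\|D^\nu v\|_{L^q(\mathcal S\setminus Q)}-\|v\|_2^2 . \tag{S8}
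$$

Let $\varrho_0^q=C_W^q-1$ and consider

$$
\widetilde v=(1-\eta^2)\,\varrho_0\,h^\nu\mu^{-1/q}\sum_{i\text{ active}}\psi_i .
$$

It has $\|D^\nu\widetilde v\|_q=(1-\eta^2)\varrho_0$. Its supremum norm and the $L^q$ norms of its lower derivatives are at most $n^{-c}$, so $\widetilde v\in\mathcal V$. Also $\|\widetilde v\|_2^2\le Ch^{2\nu}\mu^{1-2/q}\le C\eta^2\Lambda$, because $h^\nu\le\eta^2aV_0$. By (S4),

$$
G(v_b)\ge G(\widetilde v)\ge2\Lambda\varrho_0-C\eta^2\Lambda . \tag{S9}
$$

Since $G(v_b)\ge0$, (S8) gives $\|v_b\|_2^2\le C\Lambda_0\le n^{-c}$. By (S1), $v_b\le1/2$, so Step 2 applies. Membership in $\mathcal V$ and the inequality $(1-v)^q\ge1-qv$ give

$$
\|D^\nu v_b\|_q^q\le\varrho_0^q+q\|v_b\|_1\le\varrho_0^q+n^{-c}.
$$

Put $z=\|D^\nu v_b\|_{L^q(\mathcal S\setminus Q)}$. Concavity of the $q$th root yields $\|D^\nu v_b\|_{L^q(Q)}\le\varrho_0+Cn^{-c}-cz^q$. Substituting this in (S8) and comparing with (S9), we obtain

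$$
c\Lambda z^q+\|v_b\|_2^2\le C\eta^2\Lambda+C\eta\Lambda z .
$$

As $z\le C$, it follows first that $z\le C\eta^{1/q}=Ck^{-6}$, and then that $\|v_b\|_2^2\le C\delta^2k^{-6}$. By (S5), $\|(1-\chi)v_b\|_{(\delta)}\le Ck^{-3}$ and hence $|T(v_b)|\le Ck^{-3}\omega$.

Together with (S6), this gives $|T(v_b)-T(g)|\ge ck^{-2}\omega$. Lemma S.1 completes the proof of Theorem 4.4. ∎

*Proof of the converse in Corollary 4.5.* Use any of the cubes $Q$, and take $g=0$ and $B=0$. Under $\Pi_0$ the target is constant, so the gain is zero. Under $\Pi_1$, (S8) gives $G\le0$ for constants, whereas (S9) gives $G(v_b)\ge c\Lambda_0\ge k^{-C}\delta_n^2$ with probability tending to one. The total variation distance between the mixtures tends to zero by Step 5. ∎

For the last claim of Remark 4.8, replace the constraint in $\mathcal V$ by $\|v\|_{\nu,2}^2+\|1-v\|_{\nu,2}^2\le C_W^2$ and take $\varrho_0^2=(C_W^2-1)/2$. A small multiple of $g$ and the function $\widetilde v$ remain feasible, and $\|D^\nu v\|_2^2\le\varrho_0^2+\|v\|_1$ on $\mathcal V$. The argument is otherwise unchanged.

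## S.4 Proof of the Upper Bounds in Theorem 4.6

Unmarked norms and inner products now refer to $\mathcal H$. We use the operator formulation of ridge regression (Caponnetto and De Vito, 2007). Let $\phi\in\mathcal H$ represent the map $v\mapsto v(S)^\top f$, and put

$$
y=Y-f_{\bar w},\qquad \Sigma=\mathbb P[\phi\otimes\phi],\qquad m=\mathbb P[y\phi],\qquad \Sigma_\lambda=\Sigma+\lambda I,\qquad v_\lambda=\Sigma_\lambda^{-1}m .
$$

Let $d_\lambda=\lambda^{-s/(2\nu)}$ and identify $T$ with its Riesz representer. By (2) and (S1),

$$
\|v\|_\infty^2\le Cd_\lambda\langle v,\Sigma_\lambda v\rangle,\qquad \|\Sigma_\lambda^{-1/2}\phi\|^2\le Cd_\lambda,\qquad \omega_T(\sqrt\lambda)\asymp\sqrt\lambda\,\|\Sigma_\lambda^{-1/2}T\| . \tag{S10}
$$

Write $\lambda_0=\varepsilon_n^2$ and $d_0=d_{\lambda_0}$. Then $\lambda_0=\sqrt{d_0}/n$. Since $2\nu>s$, we also have $d_0^{3/2}\le n^{1-c}$.

**Step 1: The functions $v_\lambda$, $0<\lambda\le2$, are uniformly bounded.** We use exponential weights, as in Combes and Thomas (1973). The normal equation reads

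$$
\int u^\top\Omega v_\lambda+\lambda\langle u,v_\lambda\rangle=\int u^\top m_0\qquad(u\in\mathcal H).
$$

Here $\Omega(x)=p(x)\mathbb P[ff^\top\mid S=x]$ is at least $\kappa^2$ on vectors summing to zero, and $m_0(x)=p(x)\mathbb P[yf\mid S=x]$ is bounded.

Fix $x_0\in\mathcal S$. Put $h=\lambda^{1/(2\nu)}$ and $\chi(x)=\exp\big(-t\sqrt{1+|x-x_0|^2/h^2}\big)$, with $0<t\le1$. Then $|D^j\chi^{\pm1}|\le Cth^{-j}\chi^{\pm1}$ for $1\le j\le\nu$. For $z=\chi v_\lambda$, the Leibniz rule and (S1) give

$$
\lambda\big|\langle\chi z,\chi^{-1}z\rangle-\|z\|^2\big|\le Ct\sum_{j=0}^\nu h^{2j}\|D^jz\|_2^2\le Ct\big(\|z\|_2^2+\lambda\|z\|^2\big).
$$

Take $u=\chi z$ and let $t$ be a small constant. Then $\|z\|_2^2+\lambda\|z\|^2\le C\|\chi\|_2\|z\|_2$, so the left side is at most $Ch^s$. By (S10), $|v_\lambda(x_0)|^2\le C\|z\|_\infty^2\le C$.

**Step 2: Moments of the ridge error.** Fix $\lambda\in[\lambda_0,2]$ and one subsample, whose empirical law we again denote by $\mathbb P_n$. Put $\Delta=\widehat v_\lambda-v_\lambda$, $\widehat\Sigma=\mathbb P_n[\phi\otimes\phi]$, and

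$$
E=\Sigma_\lambda^{-1/2}(\widehat\Sigma-\Sigma)\Sigma_\lambda^{-1/2},\qquad \zeta=\Sigma_\lambda^{-1/2}(\mathbb P_n-\mathbb P)\big[(y-\langle v_\lambda,\phi\rangle)\phi\big].
$$

The normal equations give $(I+E)\Sigma_\lambda^{1/2}\Delta=\zeta$. Write $\Sigma_\lambda^{1/2}\Delta=\zeta+\xi$. The residual in $\zeta$ is bounded by Step 1, so for all $u\in\mathcal H$,

$$
\mathbb E\langle u,\zeta\rangle^2\le C\|u\|^2/n,\qquad \mathbb E\|\zeta\|^2\le Cd_\lambda/n . \tag{S11}
$$

We use the following dimension-free consequence of Oliveira (2010, Lemma 1). Suppose that i.i.d. vectors in a separable Hilbert space have squared norm at most $D$ and second-moment operator of norm at most one, with $D\log n\le cn$. Then their empirical second-moment operator is within $C\sqrt{D\log n/n}$ of its mean in operator norm, outside an event of probability $Cn^{-10}$.

Outside that event, $\|E\|\le C\sqrt{d_\lambda\log n/n}\le1/2$ and $\|\xi\|\le2\|E\|\|\zeta\|$. On it, $\|\xi\|^2\le Cn$, because ridge solutions have squared norm at most $4/\lambda$. Hence

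$$
\mathbb E\|\xi\|^2\le Cd_\lambda^2n^{-2}\log n\le C\sqrt{d_\lambda}/n . \tag{S12}
$$

Let $\eta_n^2=n^{-1}+d_0^2n^{-2}\log n$, and note that $\eta_n^2\log n\le C\lambda_0$. By (S11) and (S12),

$$
\mathbb E\langle u,\Delta\rangle^2\le C\eta_n^2\|\Sigma_\lambda^{-1/2}u\|^2 . \tag{S13}
$$

For two independent subsamples, expand $\langle\Delta_1,\Delta_2\rangle=\langle\zeta_1+\xi_1,\Sigma_\lambda^{-1}(\zeta_2+\xi_2)\rangle$. Bound each term containing a $\zeta$ by (S11), conditionally on the other subsample, and bound the remaining term by (S12). This gives

$$
\mathbb E|\langle\Delta_1,\Delta_2\rangle|\le C\sqrt{d_\lambda}/(n\lambda). \tag{S14}
$$

**Step 3: The multiplier.** Let $v^\star=w^\pm-\bar w$. There is $\lambda^\star\ge0$ with $(\Sigma+\lambda^\star I)v^\star=m$ and $\lambda^\star(\varrho^2-\|v^\star\|^2)=0$. Since

$$
\lambda^\star\varrho^2=\langle m,v^\star\rangle-\langle v^\star,\Sigma v^\star\rangle\le\mathbb Py^2/4\le1,
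$$

we have $\lambda^\star\le2$. Define the duality gap

$$
\Gamma(\lambda)=R(w^\pm)-\min_{v\in\mathcal H}\big\{R(\bar w+v)+\lambda(\|v\|^2-\varrho^2)\big\}.
$$

Expanding the quadratic and differentiating give

$$
\Gamma(\lambda)\ge\|\Sigma_\lambda^{1/2}(v_\lambda-v^\star)\|^2,\qquad \Gamma'(\lambda)=\varrho^2-\|v_\lambda\|^2,\qquad \Gamma''(\lambda)=2\|\Sigma_\lambda^{-1/2}v_\lambda\|^2 . \tag{S15}
$$

The function $\Gamma$ is convex and vanishes at $\lambda^\star$. On $[\lambda_0,2]$ it is minimized at $\lambda_1=\max(\lambda^\star,\lambda_0)$, and $\Gamma(\lambda_1)\le\varrho^2\lambda_0$.

The integrand in (1) equals $\Gamma'-U-W$, where $U(\lambda)=\langle v_\lambda,\Delta_1+\Delta_2\rangle$ and $W(\lambda)=\langle\Delta_1,\Delta_2\rangle$. Let $I$ be the interval between $\widehat\lambda$ and $\lambda_1$. The definition of $\widehat\lambda$ implies

$$
\Gamma(\widehat\lambda)-\Gamma(\lambda_1)=\int_I|\Gamma'|\le\int_I(|U|+|W|).
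$$

Apply $2|U|\le(|\Gamma'|+n^{-1})+U^2/(|\Gamma'|+n^{-1})$ and rearrange:

$$
\Gamma(\widehat\lambda)-\Gamma(\lambda_1)\le\frac2n+\int_{\lambda_0}^2\Big(\frac{U^2}{|\Gamma'|+n^{-1}}+2|W|\Big)d\lambda .
$$

By (S13) and (S15), $\mathbb EU^2\le C\eta_n^2\Gamma''$. The function $\Gamma'$ is monotone and $|\Gamma'|\le Cn$, so $\int\Gamma''/(|\Gamma'|+n^{-1})\le C\log n$. By (S14), $\int\mathbb E|W|\le C\sqrt{d_0}/n=C\lambda_0$. We conclude that

$$
\mathbb E\,\Gamma(\widehat\lambda)\le C\lambda_0 . \tag{S16}
$$

**Step 4: The final error.** We have $\widetilde w-w^\pm=(v_{\widehat\lambda}-v^\star)+\Delta_3$, and $\widehat\lambda\ge\lambda_0$ is independent of the third subsample. Apply (S15) and (S16) to the first term, and (S13) conditionally to the second. With (S10) this gives

$$
\mathbb E\,T(\widetilde w-w^\pm)^2\le C\lambda_0\|\Sigma_{\lambda_0}^{-1/2}T\|^2\le C\,\omega_T(\varepsilon_n)^2 .
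$$

In the supremum norm, (S10), (S12) and (S16) bound the expected contributions of $v_{\widehat\lambda}-v^\star$ and of $\xi$ by $C\sqrt{d_0\lambda_0}$. Each coordinate of $(\Sigma_\lambda^{-1/2}\zeta)(x)$ is an average of centered variables whose size and variance are at most $Cd_0$. This function has $\mathcal H$-norm at most $Cn$. By Sobolev embedding, its supremum is therefore within $1/n$ of its maximum on a grid of $n^C$ points.

Bernstein's inequality bounds the expected maximum by $C\sqrt{d_0\log n/n}\le C\sqrt{d_0\lambda_0}$. Finally, $\sqrt{d_0\lambda_0}=\varepsilon_n^\theta$, which is the order of the modulus of the supremum norm. ∎

## S.5 Proof of the Lower Bounds in Theorem 4.6

The supremum norm is covered by taking $T$ to be a point evaluation. Let $T\ne0$. Put $h=1/\lceil C_1n^{2/(4\nu+s)}\rceil$ and $\lambda=h^{2\nu}$, so that $\sqrt\lambda\asymp\varepsilon_n$. The constant $C_1$ is chosen at the end.

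**Step 1: Choice of the state density.** Let $p_0=1$ and $p_1(x)=1+\frac12\cos(2\pi x_1/h)$. Define

$$
\langle u,v\rangle_p=\langle u,v\rangle+\lambda^{-1}\int p\,u^\top v ,
$$

and let $z_i$ represent $T$ in $\langle\cdot,\cdot\rangle_{p_i}$. Put $\omega^2=\langle z_0,z_0\rangle_{p_0}$. Then $\omega\asymp\omega_T(\varepsilon_n)$ and $\langle z_1,z_1\rangle_{p_1}\le2\omega^2$.

We claim that $\mu:=\max_i\|z_i\|/\omega$ is at least $c$. By (S1),

$$
\|z_i\|_2\le C\sqrt\lambda\,\omega,\qquad h\|Dz_i\|_2\le C\mu^{1/\nu}\sqrt\lambda\,\omega .
$$

Let $\gamma(x)=1-4\cos(2\pi x_1/h)$. The Leibniz rule and (S1) give $\|\gamma z_0\|\le C\omega$. Equating the two representations of $T(\gamma z_0)$ yields

$$
\Big|\int\gamma|z_0|^2-\int\gamma p_1\,z_0^\top z_1\Big|=\lambda|\langle z_1-z_0,\gamma z_0\rangle|\le C\mu\lambda\omega^2 .
$$

Both $\gamma-1$ and $\gamma p_1$ have mean zero over each period. Their antiderivatives in $x_1$ are thus $O(h)$ and vanish at $0$ and $1$. Integration by parts now gives $\|z_0\|_2^2\le C\mu^{1/\nu}\lambda\omega^2$. On the other hand, $\|z_0\|_2^2\ge(1-\mu^2)\lambda\omega^2$ by the definition of $\omega$. This proves the claim.

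Fix $p=p_i$ and $z=z_i$ with $\|z\|\ge c\omega$.

**Step 2: Two values of the functional.** Let $v_0=cz/\omega$, with $c$ so small that $\|v_0\|\le\varrho/2$. By (S1), $\|v_0\|_\infty\to0$. Let $u\in\mathcal H$ minimize $\int p|u-v_0|^2+\lambda\|u\|^2$. Then $\|u\|\le\|v_0\|$, and $\langle v_0-u,v\rangle_p=\langle v_0,v\rangle$ for all $v\in\mathcal H$. Taking $v=z$ gives

$$
T(v_0)-T(u)=\langle v_0,z\rangle\ge c\omega . \tag{S17}
$$

**Step 3: The alternatives.** Tile $\mathcal S$ with $h^{-s}$ cells. In each cell place three disjoint translates of a fixed smooth compactly supported bump, dilated by $h$ and multiplied by a fixed unit vector summing to zero. Choose a combination $\psi_i$ of the three, with a unit coefficient vector, such that $T(\psi_i)=0$ and $\langle u,\psi_i\rangle=0$. All the $\psi_i$ have the same squared norm, of order $h^{s-2\nu}$.

Let $\mathcal D=\sum_{j=0}^\nu(D^j)^*D^j$. For signs $\sigma_i\in\{\pm1\}$ define

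$$
v_\sigma=u+a\sum_i\sigma_i\psi_i,\qquad b_\sigma=v_0+a\sum_i\sigma_i\big(\psi_i+\lambda p^{-1}\mathcal D\psi_i\big).
$$

By orthogonality, one number $a\le Ch^\nu$ makes $\|v_\sigma\|=\varrho$ for every $\sigma$. Also $\|b_\sigma-v_0\|_\infty\le Ch^\nu$. Integration by parts and the normal equation for $u$ give

$$
\int p\,(v_\sigma-b_\sigma)^\top v+\lambda\langle v_\sigma,v\rangle=0\qquad(v\in\mathcal H).
$$

These are the optimality conditions on $\mathcal W^\pm$ for the risk (S2) with $\beta=\bar w+b_\sigma$. The target under that law is therefore $\bar w+v_\sigma$, and $T(v_\sigma)=T(u)$. The law with $\beta=\bar w+v_0$ is correctly specified and has target $\bar w+v_0$.

**Step 4: Total variation.** The likelihood ratio of one observation against the latter law is $1+\sum_i\sigma_i\xi_i$. The $\xi_i$ are centered, have disjoint supports, and satisfy $\mathbb E\xi_i^2\le Ch^{2\nu+s}$. For independent uniform signs, the chi-squared divergence of the mixture satisfies

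$$
1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(1+\sum_i\sigma_i\sigma_i'\,\mathbb E\xi_i^2\Big)^n\le\prod_i\cosh\big(n\,\mathbb E\xi_i^2\big)\le\exp\big(Cn^2h^{4\nu+s}\big).
$$

The constant $C$ does not depend on $C_1$. For large $C_1$ the total variation distance is thus at most $1/10$. Lemma S.1 and (S17) complete the proof. ∎

## S.6 Proof of Proposition 4.7

The lower bound is (S3). For the upper bound, use ridge regression with $\lambda=1/n$. Under correct specification the true coefficient has bounded $\mathcal H$-norm, and the errors are conditionally centered and bounded. Given the design, the squared bias and the variance of $T(\widehat v_\lambda)$ are therefore each at most

$$
Cn^{-1}\big\langle T,(\widehat\Sigma+\lambda I)^{-1}T\big\rangle .
$$

Since $d_\lambda=n^{s/(2\nu)}\le n^{1-c}$, the operator bound in Section S.4 gives $\widehat\Sigma+\lambda I\succeq\Sigma_\lambda/2$ outside an event of probability $Cn^{-10}$. On that event, $(\widehat\Sigma+\lambda I)^{-1}\preceq Cn\,\Sigma_\lambda^{-1}$. By (S10), the mean squared error is at most $Cn^{-1}\|\Sigma_\lambda^{-1/2}T\|^2\le C\omega_T(n^{-1/2})^2$. ∎
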